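\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\tp}{^{\intercal}}
\newcommand{\anom}{a_{\textup{nom}}}
\newcommand{\setdef}[2]{\{#1 \; | \; #2\}}

\begin{document}
\title{Sharp Barrier Gains for the Accelerated Safe Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how large the barrier gains $c_1\le c_2$ of the accelerated safe gradient flow (A-SGF) must be for it to converge at Nesterov's rate $s=1/\sqrt\kappa$. The existing guarantee takes $c_1=s$, needs $c_2$ of order at least $\kappa^{3/2}$, and bounds the objective gap by $O(e^{-st/2})$. We lower the power of $\kappa$ in the gain to $1/4$ and obtain the exact objective rate $e^{-st}$. If the constraints are evaluated at a look-ahead point, the single condition $c_2\ge2\kappa^{1/4}$ gives global convergence for all smooth concave constraints with a Slater point. For affine constraints we treat both gains together: $c_1c_2^8\gtrsim\kappa^{3/2}$ is sufficient for a global accelerated estimate, and it is necessary up to an absolute constant. Below this threshold the safety filter can sustain a periodic orbit.
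\end{abstract}

\section{Introduction}
An optimization flow that runs in closed loop with a plant has to respect its constraints at all times. The safe gradient flow of Allibhoy and Cort\'es~\cite{AC} achieves this with a quadratic program (QP) built from control barrier functions (CBFs). Gao and Mart\'inez~\cite{GM} recently applied a second-order CBF filter~\cite{XB}, with gains $c_1$ and $c_2$, to the continuous-time model of the methods of Polyak and Nesterov~\cite{WWJ,WRJ}. The result is the accelerated safe gradient flow (A-SGF). For an objective with condition number $\kappa$, their main theorem shows that the squared distance to the optimizer decays like $e^{-st}$, $s=1/\sqrt\kappa$, when $c_1=s$ and $c_2$ is large enough.

The gain that this theorem requires is very large. It grows at least like $\kappa^{3/2}$, and the value certified for the planar example of~\cite{GM}, where $\kappa=100$, is $2.8\times10^6$. Such a gain makes the flow stiff. It also removes much of the advantage over the velocity-constrained dynamics of Muehlebach and Jordan~\cite{MJ}, which reach the rate $e^{-st}$ by allowing impacts.

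Other available results do not say how far the gains can be lowered. Accelerated forward--backward dynamics~\cite{OJ} project onto the whole feasible set, and primal--dual flows~\cite{He} are feasible only in the limit. Safety filters are known to be capable of creating limit cycles~\cite{MCDC}. The global stability tests in~\cite{MMA,MMA2} concern linear nominal dynamics, which here means quadratic objectives.

We make four contributions. First, we strengthen the main theorem of~\cite{GM} for the same flow: the power of $\kappa$ in the gain drops from $3/2$ to $1/4$, the decay exponent of the objective doubles, and no constant rank condition is needed (Theorem~\ref{thm:asgf}). As in~\cite{GM}, the constants for curved constraints depend on a sublevel set. Second, we remove that dependence with a look-ahead barrier, for which $c_2\ge2\kappa^{1/4}$ always suffices (Theorem~\ref{thm:look}). Third, for affine constraints, we prove global convergence of the A-SGF whenever $s\le c_1\le c_2$ and $c_1c_2^8\gtrsim\kappa^{3/2}$ (Theorem~\ref{thm:affine}). Finally, we show that this condition is sharp up to an absolute constant (Theorem~\ref{thm:lower} and Remark~\ref{rem:scope}). The critical gain is therefore of order $\kappa^{1/4}$ when $c_1=s$, and of order $\kappa^{1/6}$ when $c_1=c_2$.\footnote{\emph{Notation:} We write $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ for the Euclidean norm and the norms it induces. Vector inequalities hold componentwise. For $h=[h_i]_{i=1}^k$, the columns of $\nabla h$ are the $\nabla h_i$, and $\nabla^3h_i$ is the trilinear form of third derivatives. Relations between time derivatives hold almost everywhere. Statement numbers for~\cite{GM} refer to its revised arXiv version.}

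\section{Preliminaries and Problem Formulation}
Here we fix the class of problems, recall the A-SGF, and state the estimate that we seek.

\subsection{Constrained Optimization}
The problem is to minimize $J$ over $\mathcal C:=\setdef{x\in\real^n}{h_i(x)\ge0,\ i\in[k]}$. The next assumption is in force throughout. Unlike~\cite{GM}, it does not ask for $J\in C^2$.

\begin{assumption}[Convexity]\label{as:cvx}
The function $J$ is $\mu$-strongly convex and $\nabla J$ is $L$-Lipschitz. Each $h_i\in C^3(\real^n,\real)$ is concave, and $h(\bar x)>0$ for some $\bar x$.
\end{assumption}

Put $\kappa:=L/\mu$, $s:=\kappa^{-1/2}\le1$ and $f:=J/L$. Let $x^\star$ be the minimizer and $\lambda^\star\ge0$ a KKT multiplier for $f$. Define
\begin{align*}
m(x)&:=h(x)\tp\lambda^\star, & F(x)&:=f(x)-f(x^\star)-m(x),\\
W_F(x,v)&:=F(x)+\tfrac12\|v+s(x-x^\star)\|^2, & W(x,v)&:=W_F(x,v)+m(x).
\end{align*}
The function $F$ is $s^2$-strongly convex, with minimum $F(x^\star)=0$. Hence, for $x\in\mathcal C$,
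\begin{equation}\label{eq:basic}
\tfrac{s^2}{2}\|x-x^\star\|^2\le F\le f(x)-f(x^\star)\le W,\qquad \|v\|^2\le4W_F\le4W .
\end{equation}

\subsection{The A-SGF and Its Known Gain Condition}
The nominal acceleration is $\anom:=-2sv-\nabla f(x)$. Given $0<c_1\le c_2$, set
\begin{equation}\label{eq:phi}
\varphi_1:=\nabla h(x)\tp v+c_1h(x),\qquad \varphi_2:=\dot\varphi_1+c_2\varphi_1,
\end{equation}
where the derivative is taken along $\dot x=v$, $\dot v=a$. The A-SGF~\cite{GM} and its lifted safe set are
\begin{equation}\label{eq:flow}
\dot x=v,\quad \dot v=\arg\min_{a:\ \varphi_2\ge0}\tfrac12\|a-\anom\|^2,
\qquad \mathcal S:=\setdef{(x,v)}{h(x)\ge0,\ \varphi_1\ge0}.
\end{equation}
Theorem~4.8 of~\cite{GM} takes $c_1=s$ and requires, among other things,
\[
c_2>\frac2s\Big(\frac{s^2}2+\bar c_h+\frac{M_0(\gamma-2s)^2}{2(s\gamma-2M_0)}\Big)\quad\text{for some }\gamma>2M_0/s .
\]
Here $M_0\ge1$ bounds $\nabla^2F$, and $\bar c_h$ bounds the curvature of the constraints weighted by the QP multipliers, both on a sublevel set. Minimizing over $\gamma$ shows that this forces
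\begin{equation}\label{eq:old}
c_2>2\bar c_h\sqrt\kappa+8(\kappa-1)\sqrt\kappa .
\end{equation}

Along a trajectory with acceleration $a$, we use the shorthands
\[
\D:=\tfrac{\diff}{\diff t}+s,\qquad q:=a-\anom,\qquad b:=a+sv,\qquad b_0:=b-q=-\nabla f(x)-sv,
\]
as well as $\xi:=\frac{\diff}{\diff t}(\nabla f(x)-s^2x)$ and $Y:=\nabla f(x)\tp v+\frac s2\|v\|^2$. Assumption~\ref{as:cvx} gives $\|\xi\|\le(1-s^2)\|v\|$, and differentiation gives $\dot b_0=-\xi-sb$.

\begin{lemma}[Time derivatives of $W$ and $Y$]\label{lem:WY}
For any continuous correction $q$,
\[
\D W\le-\tfrac s2\|v\|^2+q\tp(v+s(x-x^\star)),\qquad \D Y\le\|v\|^2-\|b\|^2+q\tp b .
\]
\end{lemma}
\begin{proof}
The first inequality is~\cite[Lemma~4.1]{GM}. Its left side minus its right side equals $s[f(x)-f(x^\star)-\nabla f(x)\tp(x-x^\star)+\frac{s^2}2\|x-x^\star\|^2]\le0$. For the second, $\dot Y=v\tp(\xi+s^2v)-b_0\tp(b-sv)$ and $b_0\tp v=-Y-\frac s2\|v\|^2$. Thus $\D Y\le\|v\|^2-b_0\tp b$.
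\end{proof}

\subsection{Problem Formulation}
For an initial state $(x_0,v_0)\in\mathcal S$, let $E_0:=W(x_0,v_0)+\frac12(\|\nabla f(x_0)\|+\|v_0\|)^2$.

\begin{problem}
Find the gains for which solutions exist for all $t\ge0$, remain feasible, and satisfy
\begin{equation}\label{eq:goal}
W(x(t),v(t))\le KE_0e^{-st}
\end{equation}
with an absolute constant $K$.
\end{problem}

By~\eqref{eq:basic}, this estimate gives $J(x(t))-J(x^\star)\le KLE_0e^{-st}$ and $\|x(t)-x^\star\|^2\le2K\kappa E_0e^{-st}$. In the other direction, $\varphi_1\ge0$ implies $f(x(t))-f(x^\star)\ge m(x(t))\ge e^{-c_1t}m(x_0)$. So whenever $m(x_0)>0$, the estimate requires $c_1\ge s$, and for $c_1=s$ its exponent is exact.

\section{Accelerated Safe Gradient Flow with Look-Ahead}
In this section we introduce a variant of the barrier and treat the well-posedness of both flows at once.

With curved constraints, no fixed gains make the A-SGF globally defined in general. Indeed, for $h(x)=1-\|x\|^2$ every state $(0,v)$ lies in $\mathcal S$, and there $\varphi_2=c_1c_2-2\|v\|^2$ for every $a$. The following barrier avoids this. It borrows from accelerated mirror descent~\cite{KBB,WWJ} the idea that $x$ is a running average of an auxiliary point, which is kept feasible.

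\begin{definition}[Look-ahead A-SGF]
Let $z:=x+v/s$. The \emph{look-ahead A-SGF} and its safe set are given by~\eqref{eq:flow}, with $\varphi_1$ in~\eqref{eq:phi} replaced by $s\,h(z)$.
\end{definition}

This flow solves a QP of the same size and uses no Hessians. Its safe set contains $\mathcal C\times\{0\}$. For affine constraints it is the A-SGF with $c_1=s$.

Until the end of Section~\ref{sub:matched}, we take $c_1=s$. For both flows we then have
\[
\varphi_2=A\tp b+\chi+c_2\varphi_1 .
\]
For the A-SGF, $A=\nabla h(x)$ and $\chi=[v\tp\nabla^2h_i(x)v]_{i=1}^k$. With look-ahead, $A=\nabla h(z)$ and $\chi=0$. The KKT conditions of the QP are
\begin{equation}\label{eq:kkt}
q=A\lambda,\qquad\lambda\ge0,\qquad\varphi_2\ge0,\qquad\lambda\tp\varphi_2=0 .
\end{equation}
Let $\mathcal O$ be the open set of states at which the QP is strictly feasible. By a \emph{solution} we mean a maximal $C^1$ solution in $\mathcal O$. Our estimates hold for every solution, so they do not depend on uniqueness.

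\begin{proposition}[Well-posedness and safety]\label{prop:wp}
The following hold for both flows.
\begin{enumerate}
\item[(i)] The multipliers are bounded on every compact $\mathcal K\subset\mathcal O$. If also $\mathcal K\subset\mathcal S$, strict feasibility and the same bound persist when $c_2$ is increased.
\item[(ii)] The vector field is continuous on $\mathcal O$. Solutions exist from every point of $\mathcal O\cap\mathcal S$, and they stay in $\mathcal S$.
\item[(iii)] If $sc_2h(\bar x)+\chi>0$, then $(x,v)\in\mathcal O$. In particular, $\mathcal O=\real^{2n}$ with look-ahead.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) We argue as in~\cite[Lemma~4.5]{GM}. A finite cover of $\mathcal K$ gives $\epsilon,Q>0$ such that each state in $\mathcal K$ admits a $\hat b$ with $\|\hat b-b_0\|\le Q$ and all entries of $A\tp\hat b+\chi+c_2\varphi_1$ at least $\epsilon$. If $\varphi_1\ge0$, this remains true for larger $c_2$. By~\eqref{eq:kkt},
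\[
\epsilon\|\lambda\|_1\le\lambda\tp A\tp(\hat b-b)=(b-b_0)\tp(\hat b-b)\le Q^2/4 .
\]
(ii) Along a sequence of states converging in $\mathcal O$, the pairs $(b,\lambda)$ are bounded by (i), and their limit points satisfy~\eqref{eq:kkt}. Since the QP has a unique minimizer, $b$ is continuous, and Peano's theorem gives existence. The inequality $\dot\varphi_1\ge-c_2\varphi_1$ preserves $\varphi_1\ge0$. For both flows $\D h(x)\ge\varphi_1$, by concavity in the look-ahead case. This preserves $h(x)\ge0$.

(iii) For $\hat b=-c_2(v+s(x-\bar x))$, concavity gives $A\tp\hat b+c_2\varphi_1\ge sc_2h(\bar x)$.
\end{proof}

\section{Acceleration-Preserving Design}
We first treat $c_1=s$ with general constraints, and then all $c_1\ge s$ with affine constraints. Throughout, $\lambda$ is any multiplier in~\eqref{eq:kkt}, and $\omega:=\lambda\tp\varphi_1$, which is nonnegative on $\mathcal S$.

\subsection{Second-Order Gain for $c_1=s$}\label{sub:matched}
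For both flows, concavity gives $A\tp(v+s(x-x^\star))\le\varphi_1-sh(x^\star)\le\varphi_1$. Also $q\tp b=-c_2\omega-\lambda\tp\chi$ by~\eqref{eq:kkt}. Lemma~\ref{lem:WY} becomes
\begin{equation}\label{eq:WY}
\D W\le-\tfrac s2\|v\|^2+\omega,\qquad \D Y\le\|v\|^2-\|b\|^2-c_2\omega-\lambda\tp\chi .
\end{equation}
Adding $Y/c_2$ to $W$ cancels $\omega$ and leaves an error of order $1/c_2$. We reduce the error to order $1/c_2^2$ by using the optimal value of the QP, through
\[
\Psi:=\tfrac12\|b_0\|^2-\tfrac12\|q\|^2 .
\]
Value functions of this type appear in~\cite{Fuk}, and in~\cite{AC} for the first-order flow. Here $\Psi$ plays the role of the Popov term of absolute stability theory.

\begin{lemma}[Time derivative of $\Psi$]\label{lem:Psi}
We have $\Psi=\frac12\|b\|^2+c_2\omega+\lambda\tp\chi$. Along a solution, $\Psi$ is locally Lipschitz in time and
\[
\D\Psi=-c_2(c_2-s)\omega-\tfrac s2\|b\|^2-b\tp\xi+\varrho .
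\]
With look-ahead, $\varrho\le0$. For the A-SGF, with $H_\lambda:=-\sum_i\lambda_i\nabla^2h_i(x)$,
\begin{equation}\label{eq:varrho}
\varrho=-3b\tp H_\lambda v+sv\tp H_\lambda v+\textstyle\sum_i\lambda_i\nabla^3h_i(x)[v,v,v].
\end{equation}
\end{lemma}
\begin{proof}
By QP duality, $\Psi(t)=\min_{\nu\ge0}\Phi(t,\nu)$, where
\[
\Phi(t,\nu):=\tfrac12\|b_0+A\nu\|^2+\nu\tp(\chi+c_2\varphi_1),
\]
and every multiplier attains the minimum. This gives the first formula. By Proposition~\ref{prop:wp}(i), the minimum can locally be restricted to a bounded set. The functions $\Phi(\cdot,\nu)$ are then uniformly Lipschitz, and so is $\Psi$.

Fix a time $t$ at which $\Psi$ and $b_0$ are differentiable, and a multiplier $\lambda$ at that time. The function $\Phi(\cdot,\lambda)-\Psi$ is nonnegative and vanishes at $t$, so its derivative there is zero:
\[
\dot\Psi=b\tp(\dot b_0+\dot A\lambda)+\lambda\tp\dot\chi+c_2\lambda\tp\dot\varphi_1 .
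\]
Now $\dot b_0=-\xi-sb$, and $\lambda\tp\dot\varphi_1=-c_2\omega$ by~\eqref{eq:kkt}. This proves the formula for $\D\Psi$ with $\varrho=b\tp\dot A\lambda+\lambda\tp\D\chi$. With look-ahead, $\dot z=b/s$, so $\varrho=s^{-1}\sum_i\lambda_ib\tp\nabla^2h_i(z)b\le0$. For the A-SGF, $\dot A\lambda=-H_\lambda v$, $\lambda\tp\chi=-v\tp H_\lambda v$, and $\lambda\tp\dot\chi=-2v\tp H_\lambda(b-sv)+\sum_i\lambda_i\nabla^3h_i[v,v,v]$. These give~\eqref{eq:varrho}.
\end{proof}

Our Lyapunov function is
\begin{equation}\label{eq:V}
V:=W+\alpha\Psi+\beta Y,\qquad \alpha,\beta\ge0,\quad \alpha+\beta\le1,\quad \alpha c_2(c_2-s)+\beta c_2\ge1 .
\end{equation}
Both $\Psi$ and $Y$ are at most $\frac12(\|\nabla f\|+\|v\|)^2$, so $V(x_0,v_0)\le E_0$. By~\eqref{eq:WY} and Lemma~\ref{lem:Psi}, on $\mathcal S$,
\begin{equation}\label{eq:DV}
\D V\le-\tfrac s2\|v\|^2+\beta(\|v\|^2-\|b\|^2-\lambda\tp\chi)+\alpha(\|b\|\|v\|+\varrho).
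\end{equation}

For the A-SGF, fix $R>2E_0$ and the compact sets
\[
\mathcal D:=\setdef{x}{F(x)\le R},\qquad\mathcal K:=\setdef{(x,v)\in\mathcal S}{W(x,v)\le R}.
\]
Let $H_i$ and $T_i$ bound $\|\nabla^2h_i\|$ and $\|\nabla^3h_i\|$ on $\mathcal D$. As in~\cite{GM}, let $c_2^0$ be a gain for which the QP is strictly feasible on $\mathcal K$. One always exists: by Proposition~\ref{prop:wp}(iii), any $c_2^0>4R\sqrt\kappa\max_iH_i/h_i(\bar x)$ will do. By Proposition~\ref{prop:wp}(i), there are constants $M\ge1$ and $T\ge0$ such that
\begin{equation}\label{eq:MT}
\textstyle\sum_i\lambda_iH_i\le M-1,\qquad\|v\|\sum_i\lambda_iT_i\le T
\end{equation}
for all states in $\mathcal K$, all $c_2\ge c_2^0$, and all multipliers.

\begin{theorem}[Gain condition for the A-SGF]\label{thm:asgf}
Let $c_1=s$, $c_2\ge c_2^0$, and
\begin{equation}\label{eq:new}
c_2\ge\min\big\{2(4M^{3/2}+T)^{1/2}\kappa^{1/4},\ 2M\sqrt\kappa\big\}.
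\end{equation}
Then every solution of the A-SGF from $(x_0,v_0)\in\mathcal S$ exists for all $t\ge0$, stays in $\mathcal K$, and satisfies~\eqref{eq:goal} with $K=2$.
\end{theorem}
\begin{proof}
The vector $\lambda^\star$ is a QP multiplier at $(x^\star,0)\in\mathcal K$. By~\eqref{eq:MT}, $\nabla F$ is therefore $M$-Lipschitz on the convex set $\mathcal D$. The gradient flow of $F$ stays in $\mathcal D$, and along it $2MF-\|\nabla F\|^2$ is nonincreasing with limit zero. Hence $\|\nabla F\|^2\le2MF$ on $\mathcal D$. It follows that, on $\mathcal K$,
\begin{align*}
Y&=\nabla F\tp v+\tfrac s2\|v\|^2+(\varphi_1-sh)\tp\lambda^\star\ge-\tfrac1{2s}\|\nabla F\|^2-sm\ge-\tfrac MsW,\\
\Psi&\ge\lambda\tp\chi\ge-4(M-1)W .
\end{align*}
Moreover, \eqref{eq:varrho}, \eqref{eq:DV} and~\eqref{eq:MT} give
\[
\D V\le\big(-\tfrac s2+\beta M+\alpha(M+T)\big)\|v\|^2+3M\alpha\|b\|\|v\|-\beta\|b\|^2 .
\]
If $c_2\ge2M/s$, take $\alpha=0$ and $\beta=1/c_2$. Then $\D V\le0$ and $V\ge W/2$.

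Otherwise $c_2^2\ge4(4M^{3/2}+T)/s$. Take $\alpha=2/c_2^2$ and $\beta=\frac32\sqrt M\alpha$. Then $\alpha\le s/(8M^{3/2})$, $\beta\le3s/(16M)$ and $c_2\ge2s$, so~\eqref{eq:V} holds. Young's inequality yields
\[
\D V\le\big(-\tfrac s2+\alpha(3M^{3/2}+M+T)\big)\|v\|^2\le0 .
\]
Since $2(M-1)\le M^{3/2}$, we also get $V\ge(1-\frac14-\frac3{16})W\ge W/2$.

In both cases $W\le2E_0e^{-st}<R$ for as long as the solution is in $\mathcal K$. The solution stays in $\mathcal S$, so it never leaves the compact set $\mathcal K\subset\mathcal O$. It therefore exists for all time.
\end{proof}

\begin{remark}[Comparison with~\cite{GM}]
For a common level $R$ one can take $M=1+\bar c_h$, so~\eqref{eq:old} implies~\eqref{eq:new} whenever $\kappa\ge5/4$. Like $\bar c_h$, the constants $c_2^0$, $M$ and $T$ depend on the problem and on $R$, and they can grow with $\kappa$. Suppose, however, that each $x\in\mathcal D\cap\mathcal C$ admits a $d$ with $\|d\|\le\varsigma$ and $\nabla h_i(x)\tp d\ge1$ for all $i$, as in~\cite[Corollary~3.3]{GM}. Then any $c_2^0>0$ is admissible. With $H=\max_iH_i$, the point $\hat b=4RHd$ is feasible, so $\|\lambda\|_1\le d\tp q\le\varsigma(\|\nabla f\|+2\sqrt R+4RH\varsigma)$. This bound contains no factor of $\kappa$.
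\end{remark}

With look-ahead, curvature enters~\eqref{eq:DV} with a favorable sign, and all of these constants disappear.

\begin{theorem}[A universal gain with look-ahead]\label{thm:look}
Let $c_2\ge2\kappa^{1/4}$. Then every solution of the look-ahead A-SGF that starts in $\mathcal S$ exists for all $t\ge0$, stays in $\mathcal S$, and satisfies~\eqref{eq:goal} with $K=4/3$. In particular, this holds for the A-SGF with $c_1=s$ and affine constraints.
\end{theorem}
\begin{proof}
Take $\alpha=2/c_2^2\le s/2$ and $\beta=\alpha/2$. Since $c_2\ge2s$, \eqref{eq:V} holds. As $\chi=0$ and $\varrho\le0$, \eqref{eq:DV} gives $\D V\le(\alpha-\frac s2)\|v\|^2\le0$. The point $x+sv$ lies between $x$ and $z$, so it is feasible. Thus $f(x^\star)\le f(x+sv)\le f(x)+sY$, which gives $Y\ge-W/s$. Together with $\Psi\ge0$, this shows $V\ge\frac34W$. The estimate follows. It keeps the solution bounded in $\mathcal O=\real^{2n}$, so the solution exists for all time.
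\end{proof}

For $\kappa=100$, as in the example of~\cite{GM}, the look-ahead flow is thus certified with $c_2=6.33$ from every point of its safe set.

\subsection{Joint Design of Both Gains}
Now let the constraints be affine, with $A:=\nabla h$ constant, and let $s\le c_1\le c_2$. Then $\varphi_2=c_1c_2\,h\big(x+\frac{(c_1+c_2)v+a}{c_1c_2}\big)$. Writing $\Pi_{\mathcal C}$ for the projection onto $\mathcal C$, the A-SGF reads
\begin{equation}\label{eq:proj}
\dot v=c_1c_2\Big[\Pi_{\mathcal C}\Big(x+\frac{(c_1+c_2)v+\anom}{c_1c_2}\Big)-x\Big]-(c_1+c_2)v .
\end{equation}
This vector field is globally Lipschitz. Solutions from $\mathcal S$ are therefore unique and complete, and $a$ is locally Lipschitz in time. As before, they stay in $\mathcal S$ and satisfy~\eqref{eq:kkt}. With $\bar c_j:=c_j-s$ and $\eta:=\lambda\tp h(x)\ge0$, Lemma~\ref{lem:WY} gives
\begin{equation}\label{eq:Wgen}
\D W\le-\tfrac s2\|v\|^2+\omega-\bar c_1\eta .
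\end{equation}

To exploit the last term, we compare $x$ with an average of its past values, as is done with Zames--Falb multipliers~\cite{ZF}. For $\rho\ge s$, let $\dot y=v-\rho y$, $y(0)=0$. This state is used only in the analysis. Since $\frac{\diff}{\diff t}(x-y)=\rho(x-(x-y))$, the point $x-y$ is an average of past positions and lies in $\mathcal C$. Hence
\begin{equation}\label{eq:avg}
A\tp y=h(x)-h(x-y)\le h(x).
\end{equation}
With $r:=\rho-s$, define
\begin{align*}
p&:=\D^2y=b-rv+r^2y, & \Psi_\rho&:=\tfrac12\|p\|^2-q\tp p,\\
\Theta&:=c_1(\bar c_1+r)+r^2, & N&:=\bar c_2(\bar c_2+c_1+r)+\Theta .
\end{align*}
For $\rho=s$ we recover $p=b$ and $\Psi_\rho=\Psi$.

\begin{lemma}[Time derivative and lower bound of $\Psi_\rho$]\label{lem:filter}
Along a solution in $\mathcal S$,
\begin{align}
q\tp b&\le c_1\bar c_1\eta,\label{eq:qb}\\
\D\Psi_\rho&\le-\tfrac\rho2\|p\|^2+\|p\|\|v\|-N\omega+(\bar c_1\Theta+\rho r^2)\eta,\label{eq:DPr}\\
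\Psi_\rho&\ge-(\sqrt2\,|c_1-2s|+1)^2W_F-\Theta m .\label{eq:Prlow}
\end{align}
\end{lemma}
\begin{proof}
Put $d:=A\tp y$. We have
\begin{equation}\label{eq:chain}
\D d=\varphi_1-c_1h-rd,\qquad\D h=\varphi_1-\bar c_1h,\qquad\D\varphi_1=\varphi_2-\bar c_2\varphi_1 .
\end{equation}
If $\lambda_i>0$ at some time, the nonnegative function $\varphi_{i,2}$ vanishes at that time, and so does its derivative if it exists. Thus $\lambda\tp\varphi_2=\lambda\tp\dot\varphi_2=0$ almost everywhere. From $A\tp v=\varphi_1-c_1h$ and $b=\D v$, we get
\begin{equation}\label{eq:qb2}
q\tp b=-(c_2+\bar c_1)\omega+c_1\bar c_1\eta=-c_2\omega-\bar c_1q\tp v,
\end{equation}
which proves~\eqref{eq:qb}.

Next, $\dot p+\rho p=\D b$ and $\dot q=\D b+\xi$. Therefore
\[
\D\Psi_\rho=-(\rho-\tfrac s2)\|p\|^2-p\tp\xi-q\tp\D p .
\]
By~\eqref{eq:chain}, $\D^2d=\varphi_2-(\bar c_2+c_1+r)\varphi_1+c_1(\bar c_1+r)h+r^2d$. Applying $\D$ once more,
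\[
q\tp\D p=\lambda\tp\D^3d=N\omega-(\bar c_1\Theta+sr^2)\eta-r^3\lambda\tp d .
\]
Since $\lambda\tp d\le\eta$ by~\eqref{eq:avg}, we obtain~\eqref{eq:DPr}.

Finally, let $\zeta:=(\bar c_1+r)v-r^2y$. By~\eqref{eq:qb2}, $-q\tp p=c_2\omega+q\tp\zeta\ge q\tp\zeta$. We also have
\[
q=p+\zeta+(2s-c_1)v+\nabla F+A\lambda^\star,\qquad A\tp\zeta\ge-\Theta h,
\]
the inequality coming from $\varphi_1\ge0$ and~\eqref{eq:avg}. Hence
\[
\Psi_\rho\ge\tfrac12\|p+\zeta\|^2+\tfrac12\|\zeta\|^2+\zeta\tp\big((2s-c_1)v+\nabla F\big)-\Theta m
\ge-\tfrac12\|(2s-c_1)v+\nabla F\|^2-\Theta m .
\]
Here $\nabla F$ is $1$-Lipschitz, so $\|\nabla F\|^2\le2W_F$. With $\|v\|^2\le4W_F$, this gives~\eqref{eq:Prlow}.
\end{proof}

\begin{theorem}[Joint gain condition]\label{thm:affine}
Let the constraints be affine, $s\le c_1\le c_2$, and
\begin{equation}\label{eq:law}
c_1^{1/9}c_2^{8/9}\ge10\,\kappa^{1/6}.
\end{equation}
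Then every solution of the A-SGF that starts in $\mathcal S$ satisfies~\eqref{eq:goal} with $K=8$.
\end{theorem}
\begin{proof}
Condition~\eqref{eq:law} says $s^3c_1c_2^8\ge10^9$. It implies $sc_2^3\ge10^3$, so $c_2\ge10$ and $\bar c_2\ge0.9c_2$. Let $V:=W+\alpha\Psi_\rho+\beta Y$, with $\alpha:=1/N$ and
\[
(\rho,\beta):=\begin{cases}(s,\ \alpha/2)&\text{if }c_1<2s,\\ \big(\max\{s,2/(sc_2^2)\},\ 0\big)&\text{if }c_1\ge2s.\end{cases}
\]
In both cases $\rho\le c_2/10$. Thus $c_1\bar c_1\le\bar c_2c_1$, $c_1r\le\bar c_2^2$ and $r^2\le\bar c_2r$, which give $\alpha\Theta\le1/2$. Also $N\ge\bar c_2^2$, so $\alpha\le2/c_2^2$ and $\alpha\le1/81$. At $t=0$ we have $\Psi_\rho\le\frac12\|q-p\|^2=\frac12\|\nabla f(x_0)+\rho v_0\|^2$. Since $\alpha\max\{1,\rho^2\}+\beta\le1$, it follows that $V(0)\le E_0$.

Combining Lemma~\ref{lem:WY}, \eqref{eq:Wgen}, \eqref{eq:qb} and~\eqref{eq:DPr},
\[
\D V\le-\tfrac s2\|v\|^2+\alpha\big(\|p\|\|v\|-\tfrac\rho2\|p\|^2\big)+\beta(\|v\|^2-\|b\|^2)
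-\big[\bar c_1(\tfrac12-\beta c_1)-\alpha\rho r^2\big]\eta .
\]
It remains to show that $\D V\le0$ and $V\ge W/8$.

Suppose $c_1<2s$. Then $sc_2^2\ge100$, so $\alpha\le s/2$. As $p=b$, the first three terms add up to at most $(\alpha-\frac s2)\|v\|^2\le0$. The bracket is nonnegative, since $r=0$ and $\beta c_1\le\alpha$. Furthermore $Y\ge\nabla F\tp v-c_1m\ge-3W$ and $|c_1-2s|\le1$. By~\eqref{eq:Prlow},
\[
V\ge W-\tfrac6{81}W_F-\tfrac12m-\tfrac1{54}W\ge W/8 .
\]

Suppose $c_1\ge2s$. Then $\alpha\le s\rho$, so the second term is at most $\frac\alpha{2\rho}\|v\|^2\le\frac s2\|v\|^2$. The bracket is nonnegative: either $r=0$, or $\alpha\rho r^2\le\alpha\rho^3\le16/(s^3c_2^8)\le c_1/4\le\bar c_1/2$. Finally, $N\ge3\bar c_1^2\ge3(c_1-2s)^2$. By~\eqref{eq:Prlow},
\[
V\ge W-\big(\sqrt{2/3}+\tfrac19\big)^2W_F-\tfrac12m\ge W/8 . \qedhere
\]
\end{proof}

\section{Examples Below the Threshold}
We now show that~\eqref{eq:law} can only be improved by a constant factor. The filter does positive work when it acts on a coordinate that is moving away from its constraint. We build a trajectory on which many coordinates go through this in turn, and the total work offsets the damping of a rotating, unconstrained component. The objective is then recovered by convex interpolation, as in the construction of heavy-ball cycles in~\cite{GTD}. For this we use the following result.

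\begin{lemma}[Convex extension {\cite[Theorem~2.4]{ALM}}]\label{lem:ext}
Let $X\subset\real^n$, $g:X\to\real$, $\Gamma:X\to\real^n$ and $L_0>0$ satisfy
\[
g(x')\ge g(x)+\Gamma(x)\tp(x'-x)+\tfrac1{2L_0}\|\Gamma(x')-\Gamma(x)\|^2\qquad\text{for all }x,x'\in X .
\]
Then $g$ extends to a convex function on $\real^n$ whose gradient is $L_0$-Lipschitz and equals $\Gamma$ on $X$.
\end{lemma}

In this section, $C$ denotes positive absolute constants that may change from line to line.

\subsection{A Pulse with Positive Work}
Assume $s\le c_1\le c_2$ and $c_2\ge1$. Set $\delta:=2^{-9}$, $\tau:=\delta\min\{1,(c_1c_2^2)^{-1/3}\}$ and $\gamma:=c_2\tau$. Then
\begin{equation}\label{eq:tau}
\gamma\ge\delta,\qquad c_1\tau\max\{1,\gamma^2\}\le\delta .
\end{equation}
Define
\[
\phi(t):=\frac\tau{c_2}\begin{cases}0,&t\le-\tau,\\(1+t/\tau)^2\,(1-(2+\gamma)t/\tau),&-\tau\le t\le0,\\e^{-c_2t},&t\ge0,\end{cases}
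\qquad
\ell(t):=\begin{cases}(\tau-t)(1-e^{-c_2t}),&0\le t\le\tau,\\0,&\text{otherwise.}\end{cases}
\]
Let $u$ solve $\dot u+c_1u=\phi$, with $u=0$ for $t\le-\tau$, and put $G:=\ell-\D^2u$. The functions $u$, $\phi$ and $\ell$ will serve as $h_i$, $\varphi_{i,1}$ and $\lambda_i$. For $\psi:\real\to\real$, write $\|\psi\|_*:=\operatorname{ess\,sup}_t\sum_{j\in\mathbb Z}|\psi(t-j\tau)|$.

\begin{lemma}[Properties of the pulse]\label{lem:pulse}
The functions $u$, $\phi$, $\ell$ and $\dot\phi+c_2\phi$ are nonnegative, and the last one vanishes outside $(-\tau,0)$. The function $G$ is Lipschitz, and
\[
\|\phi\|_*+\|\dot u\|_*\le C\tau^2,\qquad\|G\|_*+\|\dot G\|_*\le C,\qquad\int_\real\ell\dot u\,\diff t\ge\frac{\tau^2}{Cc_2^2}.
\]
\end{lemma}
\begin{proof}
The function $\phi$ is $C^1$, and on $(-\tau,0)$ we have $\dot\phi/\phi\ge2/\tau-(2+\gamma)/\tau=-c_2$. The sign and support claims follow.

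Since $\tau/c_2=\tau^2/\gamma$ and $\gamma\ge\delta$, on $(-\tau,0)$ we have $\phi\le C\tau^2$, $|\dot\phi|\le C\tau$ and $|\ddot\phi|\le C$. Summing geometric series for $t\ge0$ gives $\|\phi\|_*\le C\tau^2$ and $\|\dot\phi\|_*\le C\tau$. As $u$ is the convolution of $\phi$ with $e^{-c_1t}\mathbf 1_{t\ge0}$, we get $c_1\|u\|_*\le\|\phi\|_*$ and $\|\dot u\|_*\le2\|\phi\|_*$. Next,
\[
G=(\ell-\dot\phi)+(c_1-2s)\phi-(c_1-s)^2u .
\]
The function $\ell-\dot\phi$ is continuous. It equals $\tau-t(1-e^{-c_2t})$ on $[0,\tau]$, where its derivative is at most $2$ in modulus. It equals $\tau e^{-c_2t}$ for $t\ge\tau$, where its derivative contributes at most $\gamma/(e^\gamma-1)\le1$ to $\|\cdot\|_*$. With $|c_1-2s|\le c_1$ and $c_1\tau\le1$, the bounds on $G$ follow.

For $0\le t\le\frac\tau2\min\{1,1/\gamma\}$, we have $\ell\ge\tau c_2t/4$ and $\phi\ge\tau/(2c_2)$. Thus $\int\ell\phi\ge\frac{\tau^4}{64}\min\{1,\gamma^{-2}\}$. On $[0,\tau]$ we have $u\le2\tau\max\phi\le8\tau^2\max\{1,\gamma\}/c_2$, while $\int\ell\le\frac{\tau^2}2\min\{1,\gamma\}$. By~\eqref{eq:tau},
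\[
c_1\int\ell u\le4c_1\tau^5\le\frac{\tau^4}{128}\min\{1,\gamma^{-2}\}.
\]
Subtracting, $\int\ell\dot u\ge\frac{\tau^4}{128}\min\{1,\gamma^{-2}\}\ge\frac{\delta^2}{128}\tau^2/c_2^2$.
\end{proof}

\subsection{A Periodic Orbit}

\begin{theorem}[Necessity of the gain condition]\label{thm:lower}
There is an absolute constant $\epsilon_0\in(0,1)$ with the following property. Suppose that $s\le c_1\le c_2$, $c_2\ge s/\epsilon_0$, and
\[
c_1c_2^8\le\epsilon_0\,\kappa^{3/2}.
\]
Then there are $k<n$ and a $\mu$-strongly convex $J:\real^n\to\real$ with $L$-Lipschitz gradient such that the A-SGF with constraints $h_i(x)=x_i$, $i\in[k]$, has a nonconstant periodic solution in $\mathcal S$.
\end{theorem}
\begin{proof}
We carry out the construction assuming only $s\le c_1\le c_2$, $c_2\ge1$ and $\theta:=s^3c_1c_2^8\le\epsilon_0$. This is enough. If $c_2<1$, the triple $(s/c_2,c_1/c_2,1)$ satisfies these assumptions and yields a pair $(\tilde f,\tilde x)$. We then take $f=c_2^2\tilde f$ and $x(t)=\tilde x(c_2t)$. Note that
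\begin{equation}\label{eq:small}
s\le sc_2^2\le\theta^{1/4},\qquad sc_2^2/\tau=\delta^{-1}\max\{sc_2^2,\theta^{1/3}\}\le C\theta^{1/4}.
\end{equation}

\emph{Step 1: The constrained coordinates.} Let $k$ be large and $P:=k\tau$. For a scalar function $\psi$, define the $P$-periodic vector function $\boldsymbol\psi$ by
\[
\boldsymbol\psi_i(t):=\sum_{j\equiv i\ (\mathrm{mod}\ k)}\psi(t-j\tau),\qquad i\in[k].
\]
Then $\|\boldsymbol\psi(t)\|_1\le\|\psi\|_*$, and a time shift by $\tau$ permutes the entries. If $c_1P\ge1$, the convolution formula gives $\|\boldsymbol u(t)\|_\infty\le(1-e^{-c_1P})^{-1}\int\phi\le C$. Total derivatives of $\tau$-periodic functions integrate to zero, so
\[
I:=\int_0^\tau\boldsymbol G\tp\dot{\boldsymbol u}\,\diff t=\int_0^\tau\boldsymbol\ell\tp\dot{\boldsymbol u}\,\diff t-2s\int_0^\tau\|\dot{\boldsymbol u}\|^2\diff t .
\]
The first term equals $\int_0^\tau\ell(t)\sum_{j\ge0}\dot u(t+jP)\,\diff t$. It tends to $\int\ell\dot u$ as $k\to\infty$, because $\dot u$ decays exponentially. The second has modulus at most $Cs\tau^5\le C\theta^{1/4}\tau^2/c_2^2$. By Lemma~\ref{lem:pulse}, $I\ge\tau^2/(Cc_2^2)$ for small $\epsilon_0$ and all large $k$. Fix such a $k$, with $c_1P\ge1$ and $\nu:=\lfloor P/(16\pi)\rfloor\ge16$.

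\emph{Step 2: The rotating component.} For integers $\nu<j\le4\nu$, let $\Omega_j:=2\pi j/P\in(\frac18,\frac12]$ and $w_j(t):=(3\nu)^{-1/2}e^{\mathrm i\Omega_jt}$. We regard $w$ as a $P$-periodic curve in $\real^{6\nu}$. It has unit norm and a constant speed in $(\frac18,\frac12]$. With $B:=\operatorname{diag}(\Omega_j^2-s^2)$, it satisfies $-\D^2w=Bw-2s\dot w$. For small $\epsilon_0$, the eigenvalues of $B$ lie in $[\frac1{100},\frac14]$. For $|\Delta|\le P/2$, we claim that
\begin{equation}\label{eq:sep}
\|w(t+\Delta)-w(t)\|^2=\frac2{3\nu}\sum_j(1-\cos\Omega_j\Delta)\ge\frac1C\min\{\Delta^2,1\}.
\end{equation}
If $|\Delta|\le3\pi$, this holds term by term, since $|\Delta|/8\le|\Omega_j\Delta|\le3\pi/2$. Otherwise it follows from
\[
\Big|\sum_je^{\mathrm i\Omega_j\Delta}\Big|\le\frac1{|\sin(\pi\Delta/P)|}\le\frac P{2|\Delta|}\le\frac83(\nu+1)\le\frac{17}{18}\cdot3\nu .
\]

\emph{Step 3: Energy balance.} Define $\varepsilon>0$ by $\varepsilon^2I=2s\tau\|\dot w\|^2$. By~\eqref{eq:small}, $\varepsilon_1:=\varepsilon+s\le C\theta^{1/8}$, and we may assume $\varepsilon_1\le1$. In dimension $n:=k+6\nu$, set
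\[
x:=(\varepsilon\boldsymbol u,w),\qquad Z:=(\varepsilon\boldsymbol G,-2s\dot w),\qquad\Gamma:=(0,Bw)+Z .
\]
These curves satisfy
\begin{equation}\label{eq:orbit}
\D^2x+\Gamma=(\varepsilon\boldsymbol\ell,0).
\end{equation}
The function $Z\tp\dot x$ is $\tau$-periodic, and it has mean zero by the choice of $\varepsilon$. Therefore
\[
g(t):=\tfrac12w(t)\tp Bw(t)+\int_0^tZ\tp\dot x
\]
is $P$-periodic. By~\eqref{eq:sep}, $x$ is injective modulo $P$. So $g$ and $\Gamma$ define functions on the closed curve $X:=x(\real)$.

\emph{Step 4: Interpolation.} Let $t'=t+\Delta$ with $|\Delta|\le P/2$, and put $\hat w:=w(t')-w(t)$. Then
\[
g(t')-g(t)-\Gamma(t)\tp(x(t')-x(t))=\tfrac12\hat w\tp B\hat w+\mathcal E,\qquad
\mathcal E:=\int_t^{t'}(Z(\sigma)-Z(t))\tp\dot x(\sigma)\,\diff\sigma .
\]
Lemma~\ref{lem:pulse} gives $\|Z\|+\|\dot Z\|\le C\varepsilon_1$ and $\|\dot x\|\le C$, so $|\mathcal E|\le C\varepsilon_1\Delta^2$. We also have $|\mathcal E|\le C\varepsilon_1$. Indeed, $|\int_t^{t'}Z\tp\dot x|\le C\varepsilon_1\tau$ by the zero mean, and
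\[
|Z(t)\tp(x(t')-x(t))|\le2\varepsilon^2\|\boldsymbol G(t)\|_1\sup_\sigma\|\boldsymbol u(\sigma)\|_\infty+2s\le C\varepsilon_1 .
\]
On the other hand, $B\preceq\frac14I_{6\nu}$ yields
\[
\tfrac23\|\Gamma(t')-\Gamma(t)\|^2\le\tfrac13\hat w\tp B\hat w+C\varepsilon_1^2\min\{\Delta^2,1\}.
\]
By~\eqref{eq:sep}, the remaining margin $\frac16\hat w\tp B\hat w$ dominates both errors once $\epsilon_0$ is small enough. So Lemma~\ref{lem:ext} applies with $L_0=3/4$. With $g$ now denoting the extension, let $f:=g+\frac{s^2}2\|\cdot\|^2$ and $J:=Lf$. Since $s^2\le1/4$, Assumption~\ref{as:cvx} holds.

\emph{Step 5: The KKT conditions.} Equation~\eqref{eq:orbit} now reads $\ddot x=\anom+\nabla h\,\lambda$, with $\lambda=\varepsilon\boldsymbol\ell\ge0$. By Lemma~\ref{lem:pulse}, the vectors $h=\varepsilon\boldsymbol u$, $\varphi_1=\varepsilon\boldsymbol\phi$ and $\varphi_2=\varepsilon(\dot{\boldsymbol\phi}+c_2\boldsymbol\phi)$ are nonnegative. Modulo $P$, $\lambda_i$ can be positive only for $t-i\tau\in(0,\tau)$, and $\varphi_{i,2}$ only for $t-i\tau\in(-\tau,0)$. Thus~\eqref{eq:kkt} holds, and $(x,\dot x)$ is a periodic solution of the A-SGF in $\mathcal S$.
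\end{proof}

\begin{remark}[Scope of the lower bound]\label{rem:scope}
The dimension of the example grows with $\kappa$, and its objective need not be $C^2$. Smoothness does not restore~\eqref{eq:goal}, however. Mollifying $J$ preserves $\mu$ and $L$, and changes $\nabla J$ by a uniformly small amount. By~\eqref{eq:proj}, the solutions from the same initial state then converge to the periodic one on bounded time intervals, while $E_0$ stays bounded. The speed on the orbit is bounded away from zero, and $4W\ge\|v\|^2$. Hence no constant $K$, even one depending on $\kappa$ and the gains, works for all $C^\infty$ objectives.

The theorem leaves out the corner $c_2<s/\epsilon_0$, where~\eqref{eq:goal} fails for a simpler reason. Take $f(x)=x^2/2$, $h(x)=x$ and $(x_0,v_0)=(0,1)$, so that $E_0=1$. Then $\varphi_1(t)\ge e^{-c_2t}$ and $x(t)\ge te^{-c_2t}$. At $t=1/c_2$ this forces $K\ge\epsilon_0^2\kappa/(2e^2)$.
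\end{remark}

\section{Conclusion}
The rate-matched A-SGF keeps the accelerated rate, in distance and in objective value, with a second gain that scales as $\kappa^{1/4}$ in place of $\kappa^{3/2}$. A look-ahead barrier makes this guarantee global and independent of the constraints. For affine constraints and $s\le c_1\le c_2$, the dimension-free threshold for acceleration is $c_1c_2^8\asymp\kappa^{3/2}$. We have not matched the absolute constants in the upper and lower bounds, and the joint condition for curved constraints remains open.

\end{document}
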